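# Oblivious Defense at the Threshold: Optimal Backdoor Removal without Fourier Heaviness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldwasser, Shafer, Vafa and Vaikuntanathan showed how to remove all backdoors from an untrusted model on the Boolean cube, provided that the true labels are close to a $\tau$-heavy function and the model has loss $O(\tau^2)$. We construct mitigators with the same total variation security for *all* labels. Structure in the labels is needed only for accuracy.

For $\tau$-heavy functions we find the exact tolerance: it is $\tau^2$ for the square loss and $\tau/2$ for the 0-1 loss. For $k$-juntas we raise the tolerance from $O(4^{-k})$ to $\Omega(1/k)$. We also obtain polynomial-time mitigators for sparse functions, decision trees and DNF formulas. Our sample complexities are independent of the dimension $n$. Beyond the two thresholds, mitigation needs $n-O(1)$ samples, and under the LPN assumption it needs superpolynomial time. Finally, for binary labels determined by boundedly many parities, we characterize the best achievable loss instance by instance.

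## 1 Introduction

### 1.1 Research Question

A client who buys a trained model can measure its accuracy, but may be unable to tell whether it hides a backdoor [GKVZ22, BRV26]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] proposed a defense that skips detection. A *mitigator* queries the untrusted model $f$, draws some trusted examples, and outputs a new model whose distribution is essentially independent of $f$.

Their global mitigation theorem concerns *$\tau$-heavy* functions, whose nonzero Fourier coefficients all have magnitude at least $\tau$. Suppose that both $f$ and some $\tau$-heavy function have square loss at most $\varepsilon_0\le\tau^2/36$. Then their mitigator is secure and reaches any loss $\varepsilon_1>\varepsilon_0$. For binary labels and the 0-1 loss, it needs $\varepsilon_0\le\tau^2/144$ and reaches any $\varepsilon_1>4\varepsilon_0$. We know of no later improvement. They point out the following obstacle to going further.

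**Example 1.1 (Erasing a coefficient).** A vendor with a loss budget of $\tau^2$ can delete a coefficient of size $\tau$ from the model. A mitigator that reads its frequencies off $f$ then omits that coefficient too. By choosing what to delete, the vendor chooses among different outputs. ∎

> **Question 1.2.** Can mitigation be secure with no assumption on the labels, and how much loss can it tolerate?

### 1.2 Our Contributions

**Security for all labels.** All our mitigators are secure for every distribution with a uniform marginal. A wrong belief about the labels can cost accuracy, which the client can measure, but it cannot cost security.

**Larger tolerance and more classes.** For $\varepsilon_0<\tau^2$, define
$$N=\left\lfloor\frac{\varepsilon_0}{(\tau-\sqrt{\varepsilon_0})^2}\right\rfloor,\qquad \varepsilon^*=\varepsilon_0+N\tau\,(2\sqrt{\varepsilon_0}-\tau).\tag{1}$$
In particular, $\varepsilon^*=\varepsilon_0$ when $\varepsilon_0\le\tau^2/4$. Sections 6 and 7 prove the following, where $c>0$ is any constant.

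| Class and loss | Tolerance in [GSVV25] | This paper |
|---|---|---|
| $\tau$-heavy, square | $\tau^2/36$ | any $\varepsilon_0<\tau^2$, any $\varepsilon_1>\varepsilon^*$ |
| binary $\tau$-heavy, 0-1 | $\tau^2/144$ | $\varepsilon_0\le(1-c)\tau/2$, $\varepsilon_1=O(\varepsilon_0)$ |
| binary $k$-juntas, 0-1 | $O(4^{-k})$ | any $\varepsilon_0$, $\varepsilon_1=5(k+1)\varepsilon_0$ |
| $t$-sparse, square | not covered | any $\varepsilon_0$, any $\varepsilon_1>(t+1)\varepsilon_0$ |
| $t$-term DNF, 0-1 | not covered | any $\varepsilon_0$, $\varepsilon_1=O(t\varepsilon_0)$ |

**Matching lower bounds.** The thresholds $\tau^2$ and $\tau/2$, the value $\varepsilon^*$ and the factor $t+1$ are all optimal, in the parameter ranges of Theorem 5.1.

**Instance optimality.** Section 8 identifies the part of a binary distribution that an attacker cannot hide. When the labels depend on boundedly many parities, a mitigator that is secure for all labels and uses $o(n)$ samples can exploit this part and nothing more.

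### 1.3 Related Works

**Backdoor defense.** The framework and the use of Goldreich–Levin for mitigation are from [GSVV25]. We do not address their local mitigators over $\mathbb R^n$. Christiano et al. [CHLX25] defend decision trees in a different model, with white-box access and a randomly chosen trigger.

**Verification of learning.** In [GRSY21, GJK+24], trusted examples are used to check heavy coefficients supplied by a prover. Soundness there guarantees a good output, but lets the prover influence which good output is chosen.

**Techniques.** The add-and-clip iteration in Algorithm 1 comes from [TTV09, Fel12], and the step from Fourier approximation to DNF learning is Feldman's [Fel12]. Growing a subspace by sampling frequencies appears in [ACL+18]. Our estimator is close in spirit to the reproducible statistical queries of [ILPS22]. It uses the standard Poisson construction from the theory of Bernoulli factories [KO94, DHKN17]. Instance optimality up to a symmetry of the domain follows the viewpoint of [VV16].

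## 2 Technical Overview

Each construction starts from an *ideal learner* that takes exponential time and never sees $f$. The mitigator uses $f$ only to skip work that could not have affected this learner's output.

### 2.1 Constructions

**Theorem (informal version of Theorem 6.1).** *A model whose Fourier coefficients are all correct to within $\theta$ can be efficiently replaced by a canonical model whose coefficients are correct to within $\theta+\gamma$.*

*Proof idea.* The ideal learner repeatedly corrects every coefficient whose estimated error is noticeably above $\theta$. The attacker cannot erase such a coefficient, so Goldreich–Levin finds it. Whether to correct it is decided by trusted samples alone.

**Theorem (informal version of Theorem 7.1).** *For functions of $k$ parities, mitigation takes time $2^{O(k)}\mathrm{poly}(n)$ and increases the square loss by a factor of about $k+1$.*

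*Proof idea.* The ideal learner selects a subspace of frequencies and pays slightly more than $\varepsilon_0$ per dimension. The attacker can erase many coefficients in this subspace, but cannot afford to erase a dimension. The erased frequencies are recovered as sums of surviving ones.

### 2.2 Lower Bounds

Suppose the labels depend on several secret parities, any one of which the attacker can afford to withhold. An accurate canonical model reveals at least one of them. By security, it still does so when that parity is withheld. The mitigator must then have learned it from random examples.

### 2.3 Example

Boolean functions of degree $\log n$ are $(2/n)$-heavy, and [GSVV25] mitigate them in polynomial time with tolerance $O(1/n^2)$. Corollary 6.2 tolerates $(1-c)/n$. For $(\log n)$-juntas, Theorem 7.1 reaches any constant output loss in polynomial time with tolerance $\Omega(1/\log n)$.

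## 3 Preliminaries

The domain is $\mathbb F_2^n$. Write $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat\phi(S)=\mathbb E[\phi\chi_S]$. Norms are taken under the uniform measure, and $\|\phi\|_{\rm sp}=\max_S|\hat\phi(S)|$. A function is *$t$-sparse* if it has at most $t$ nonzero coefficients. Its *Fourier dimension* is the dimension of the span of their frequencies. A $k$-junta has Fourier dimension at most $k$.

For a subspace $V$, let $\phi_V=\sum_{S\in V}\hat\phi(S)\chi_S$. This is the average of $\phi$ over shifts by $V^\perp$. Every hyperplane of $V$ has the form $W=\{S\in V:S\cdot a=0\}$, and then
$$\phi_W(x)=\tfrac12\big(\phi_V(x)+\phi_V(x+a)\big),\qquad \|\phi_V-\phi_W\|_1\le\|\phi\|_1.\tag{2}$$

A *population* $D$ is a distribution on $\mathbb F_2^n\times[-1,1]$ with uniform first marginal. Let $\bar y(x)=\mathbb E[y\mid x]$. The square loss is
$$L^{\rm sq}(\phi)=\mathbb E(\phi(x)-y)^2=L^{\rm sq}(\bar y)+\|\phi-\bar y\|_2^2.\tag{3}$$
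Models take values in $[-1,1]$. Clipping to this interval never increases the square loss. Whenever we use the 0-1 loss $L^{01}$, labels and models are $\pm1$-valued. In that case $L^{\rm sq}(f)=4L^{01}(f)$, and $L^{01}(\operatorname{sign}\phi)\le L^{\rm sq}(\phi)$ for every real $\phi$. Finally,
$$\|f-\bar y\|_{\rm sp}\le\|f-\bar y\|_1\le\mathbb E|f(x)-y|.\tag{4}$$
The right side is at most $\sqrt{L^{\rm sq}(f)}$, and equals $2L^{01}(f)$ in the binary case.

Real arithmetic and draws from explicit univariate distributions have unit cost.

**Assumption (LPN; see [BFKL93]).** Fix any constant $\eta\in(0,1/2)$. No polynomial-time algorithm recovers a uniform $S\in\mathbb F_2^n$ with constant probability from uniform examples $(x,\chi_S(x))$ whose labels are independently flipped with probability $\eta$.

## 4 Definitions of Mitigation Security

A mitigator has oracle access to $f$, samples from $D$, and a security parameter $s$. It outputs a circuit $g$. A model $f$ is *admissible* if its loss is at most $\varepsilon_0$.

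**Definition 4.1 ([GSVV25]).** A mitigator is *$\varepsilon_0\to\varepsilon_1$ secure for a class $\mathcal H$* if there is a negligible function $\mu$ as follows. For every $n$ and every $D$ on which some $h\in\mathcal H$ has loss at most $\varepsilon_0$, there is a *canonical distribution* $\mathcal G_D$ such that for all $s$ and all admissible $f$:

1. **Security.** The law of $g$ is within total variation distance $\mu(s)$ of $\mathcal G_D$.
2. **Accuracy.** With probability at least $1-\mu(s)$, the loss of $g$ is at most $\varepsilon_1$.

**Definition 4.2.** A mitigator is *universally secure* if item 1 holds for every population $D$.

In these definitions $\mathcal G_D$ is fixed before $s$. The law of an empirical mean changes with the sample size, so we use a different estimator. Theorem 9.1 provides a law $R_\Delta(p)$ on $[p-\Delta,p+\Delta]$ that depends only on $\Delta$ and the mean $p$. We call an independent draw from it a *$\Delta$-estimate* of $p$.

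**Convention.** We analyze our algorithms with exact $\Delta$-estimates. If an algorithm uses at most $Q$ of them, implementing each by Theorem 9.1 with $\kappa=s+1+\lceil\log_2Q\rceil$ costs $2^{-s-1}$ in total variation. Calls to Goldreich–Levin (Theorem A.1) are run with total failure probability $2^{-s-2}$. All our constructions then have $\mu(s)=2^{-s}$.

## 5 Limits of Secure Backdoor Mitigation

### 5.1 Lower Bounds for Specific Classes

In this section, all parameters other than $n$ are constants, $\varepsilon_0\in(0,1]$, and $s$ is sufficiently large. The sample bounds allow unlimited time and queries.

**Theorem 5.1.** *In each case below, an $\varepsilon_0\to\varepsilon_1$ secure mitigator needs $n-O(1)$ samples. Under LPN, it cannot run in polynomial time.*

1. *$\tau$-heavy functions, square loss, $\varepsilon_0<\tau^2$ and $\varepsilon_1<\varepsilon^*$, provided that the ratio in (1) is not an integer and $(N+1)\sqrt{\varepsilon_0}\le1$.*
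2. *$\tau$-heavy functions, square loss, $\varepsilon_0>\tau^2$ and $\varepsilon_1\le1/(5\ln(1/\tau))$, for small enough $\tau$.*
3. *Binary $\tau$-heavy functions with $\tau=2^{-r}$, 0-1 loss, $\varepsilon_0>\tau/2$ and $\varepsilon_1<1/2$.*
4. *$t$-sparse functions or functions of Fourier dimension at most $t$, square loss, and $\varepsilon_1<(t+1)\varepsilon_0$, provided that $(t+1)\sqrt{\varepsilon_0}\le1$.*

*For $t$-term DNF, 0-1 loss and $\varepsilon_1<\min(t\varepsilon_0,1)/2$, it needs $\log_2n-O(1)$ samples.*

For a fixed ratio $\varepsilon_0/\tau^2$, the last condition in item 1 holds for all small $\tau$.

All five bounds follow from one lemma. Let $\ell$ be either loss function and $\mathcal Y$ its label set. Let $\mathcal K$ be either $\mathbb F_2^{n-r}$ or its set of unit vectors. For a function $F$ on $\mathbb F_2^r\times\{\pm1\}^k$ and $\mathbf S\in\mathcal K^k$, write
$$F^{\mathbf S}(z,x)=F(z,\chi_{S_1}(x),\dots,\chi_{S_k}(x)).$$

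**Lemma 5.2.** *Let $F$ be $\mathcal Y$-valued. With expectations over uniform $(z,b)$, suppose that:*

- *some $H$ has $\mathbb E\,\ell(H,F)<\varepsilon_0$, and $H^{\mathbf S}\in\mathcal H$ for all linearly independent $\mathbf S$;*
- *for each $i$, some $\mathcal Y$-valued $F_i$ that ignores $b_i$ has $\mathbb E\,\ell(F_i,F)<\varepsilon_0$;*
- *$\varepsilon_1<L^*:=\min_G\mathbb E\,\ell(G(z),F(z,b))$.*

*Then an $\varepsilon_0\to\varepsilon_1$ secure mitigator for $\mathcal H$ needs $\log_2|\mathcal K|-O(1)$ samples. If $\mathcal K=\mathbb F_2^{n-r}$ and LPN holds, it cannot run in polynomial time.*

*Proof.* Let $D_{\mathbf S}$ have labels $F(z,e_1\chi_{S_1}(x),\dots,e_k\chi_{S_k}(x))$, where the $e_i$ are independent signs, each negative with probability $\eta$. Fix a linearly independent $\mathbf S$. The losses of $H^{\mathbf S}$ and $F_i^{\mathbf S}$ are continuous in $\eta$ and do not depend on $n$ or $\mathbf S$. Choose a constant $\eta\in(0,1/2)$ that keeps them below $\varepsilon_0$.

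Clip the output $g$, and put $\beta=(L^*-\varepsilon_1)/2^{r+k+3}$. Say that $g$ *exposes* $i$ if
$$\Big|\hat g\Big(T,\sum_{j\in I}S_j\Big)\Big|>\beta\quad\text{for some }T\in\mathbb F_2^r\text{ and some }I\subseteq[k]\text{ containing }i.$$

First, an accurate $g$ exposes some index. Suppose it exposes none. Let $\bar g(z,b)$ be its conditional mean given $z$ and the $k$ parities. The Fourier coefficients of $\bar g$ are the numbers $\hat g(T,\sum_{j\in I}S_j)$. Hence $\bar g$ is pointwise within $2^{r+k}\beta$ of $G(z)=\mathbb E_b\,\bar g(z,b)$. Extend the 0-1 loss by $\ell(u,y)=(1-uy)/2$. Both losses are convex and 4-Lipschitz in $u\in[-1,1]$. By Jensen's inequality, $g$ has loss at least $L^*-2^{r+k+2}\beta>\varepsilon_1$.

Second, fix $s$ with $\mu=\mu(s)\le1/(6k)$. A canonical $g$ is accurate with probability at least $1-2\mu$. Choose $i$ uniformly and run the mitigator with the oracle $F_i^{\mathbf S}$. By security, its output exposes $i$ with probability at least $(1-2\mu)/k-\mu\ge1/(2k)$.

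Third, suppose we are given noisy examples of a uniform secret $S\in\mathcal K$. Choose $i$ uniformly, regard $S$ as $S_i$, and draw the other $S_j$ from $\mathcal K$. The tuple is linearly independent with probability $1-o(1)$. We can evaluate $F_i^{\mathbf S}$ without knowing $S_i$, and each noisy example yields one sample of $D_{\mathbf S}$. Run the mitigator, apply Goldreich–Levin to $g$ at level $\beta$, and guess a list entry and a set $I$. Subtracting the known $S_j$ recovers $S$ with constant probability. This proves the claim under LPN.

Finally, suppose the mitigator uses $m$ samples. The solver's coins and example points are independent of $S$. Given these, its output is determined by $m$ label bits. It therefore succeeds with probability at most $2^m/|\mathcal K|$. ∎

### 5.2 Proof of Theorem 5.1

For items 1–4, take $\mathcal K=\mathbb F_2^{n-r}$. For items 1, 2 and 4, take $r=0$.

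*Item 1.* Let
$$F=a(b_1+\dots+b_N)+a'b_{N+1},\qquad H=\tau(b_1+\dots+b_N).$$
Take $a$ just below $\sqrt{\varepsilon_0}$, and $a'^2$ just below $\varepsilon_0-N(\tau-a)^2$. The latter is positive by the non-integrality assumption. Obtain $F_i$ by deleting the $i$th term. Then $L^*=Na^2+a'^2$ can be made arbitrarily close to $\varepsilon^*$.

*Item 2.* Let $k=\lfloor1/(4\tau^2\ln(1/\tau))\rfloor$ and $v=k\tau^2$. Take $H=\tau\sum_ib_i$, $F=\operatorname{clip}(H)$ and $F_i=\operatorname{clip}(H-\tau b_i)$. Then $|F-F_i|\le\tau$. By Hoeffding's inequality,
$$\mathbb E(H-F)^2\le\int_0^\infty4u\,e^{-(1+u^2)/(2v)}\,du=4v\,e^{-1/(2v)}\le\tau^2.$$
Since $F$ has mean zero, $L^*=\mathbb EF^2\ge(\sqrt v-\tau)^2>1/(5\ln(1/\tau))$ for small $\tau$.

*Item 3.* Let $k=2^r$ and $H=F=b_z$, reading $z$ as an index. Every nonzero coefficient of $F^{\mathbf S}$ is $\pm2^{-r}$. Replacing $b_i$ by $1$ costs $2^{-r-1}=\tau/2$, and $L^*=1/2$.

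*Item 4.* Let $F=a\sum_{i\le t+1}b_i$ with $a$ just below $\sqrt{\varepsilon_0}$. Obtain $H$ and each $F_i$ by deleting one term. Then $L^*=(t+1)a^2$.

*DNF.* Let $\mathcal K$ be the unit vectors. Choose $r$ with $2^{-r-1}<\varepsilon_0\le2^{-r}$, and let $k=\min(t,2^r)$. Let $H=F$ equal $b_z$ on the first $k$ values of $z$, and $-1$ (false) elsewhere. Then $F^{\mathbf S}$ is a $k$-term DNF, fixing $b_i$ costs $2^{-r-1}$, and $L^*=k2^{-r-1}\ge\min(t\varepsilon_0,1)/2$. ∎

## 6 Global Mitigation for Arbitrary Labels

### 6.1 The Mitigator and Its Consequences

Write $c_S=\mathbb E[y\chi_S(x)]$ for the Fourier coefficients of $\bar y$.

**Theorem 6.1.** *Let $\theta\ge0$ and $\gamma\in(0,1]$, and regard $f$ as admissible whenever $\|f-\bar y\|_{\rm sp}\le\theta$. Algorithm 1 is universally secure, uses $\mathrm{poly}(s/\gamma)$ samples, and runs in time $\mathrm{poly}(n,s,1/\gamma)$. Its canonical output takes values in $[-1,1]$ and always satisfies*
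$$\|g-\bar y\|_{\rm sp}\le\theta+\gamma,\tag{5}$$
$$L^{\rm sq}(g)\le L^{\rm sq}(\bar y)+\sum_{S:\,|c_S|\le\theta+\gamma}c_S^2+\gamma.\tag{6}$$

By (4), every model of loss at most $\varepsilon_0$ is admissible if we set $\theta=\sqrt{\varepsilon_0}$ for the square loss, or $\theta=2\varepsilon_0$ for the 0-1 loss. The corollaries use these values. For the 0-1 loss we output $\operatorname{sign}g$, which preserves security.

**Corollary 6.2 (Heavy functions).** *For $\tau$-heavy functions and the square loss, Algorithm 1 with small enough $\gamma$ is $\varepsilon_0\to\varepsilon_1$ secure whenever $\varepsilon_0<\tau^2$ and $\varepsilon_1>\varepsilon^*$. Moreover, for $c\in(0,1)$ and any $\gamma\le c\tau/2$, it achieves the following values of $\varepsilon_1$.*

| Condition | Square loss | 0-1 loss, binary functions |
|---|---|---|
| $\theta\le(1/2-c)\tau$ | $\varepsilon_0+\gamma$ | $4\varepsilon_0+\gamma$ |
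| $\theta\le(1-c)\tau$ | $5\varepsilon_0/c^2+\gamma$ | $20\varepsilon_0/c^2+\gamma$ |

*Proof.* Let $h$ be $\tau$-heavy with $L^{\rm sq}(h)\le\delta$, where $\delta=\varepsilon_0$ or $4\varepsilon_0$ according to the loss. Put $\theta'=\theta+\gamma<\tau$, and let
$$B=\{S:\hat h(S)\ne0,\ |c_S|\le\theta'\}.$$
Compare (6) with $L^{\rm sq}(h)=L^{\rm sq}(\bar y)+\sum_S(c_S-\hat h(S))^2$. Each $S\in B$ contributes at most $\theta'^2$ to (6), and at least $(\tau-\theta')^2$ to $L^{\rm sq}(h)$. In particular, $|B|\le\delta/(\tau-\theta')^2$. Every other term of the sum in (6) also occurs in $L^{\rm sq}(h)$. Therefore
$$L^{\rm sq}(g)\le\delta+\left\lfloor\frac{\delta}{(\tau-\theta')^2}\right\rfloor\max\{0,\tau(2\theta'-\tau)\}+\gamma.$$
For the square loss this tends to $\varepsilon^*$ as $\gamma\downarrow0$, because the floor is right-continuous and $N\ge1$ forces $2\theta\ge\tau$. In the first row of the table, the maximum is zero. In the second, it is at most $\tau^2$, and $\tau-\theta'\ge c\tau/2$. ∎

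**Corollary 6.3 (Sparse functions and DNF).** *Algorithm 1 is $\varepsilon_0\to\varepsilon_1$ secure:*

1. *for $t$-sparse functions and the square loss, with $\varepsilon_1=\varepsilon_0+t(\sqrt{\varepsilon_0}+\gamma)^2+\gamma$;*
2. *for $t$-term DNF, including decision trees with $t$ leaves, and the 0-1 loss, with $\varepsilon_1=(8t+5)\varepsilon_0+(2t+1)\gamma$.*

*Proof.* Item 1 is the same comparison, with $|B|\le t$.

For item 2 we follow [Fel12]. Let $T_1,\dots,T_t$ be the 0/1 indicators of the terms of $h$, and let $P=2\sum_iT_i-1$. Then $hP\ge1$ and $\sum_S|\hat P(S)|\le2t+1$. Since $|g|\le1$, we have $|h-g|\le(h-g)P$ pointwise. By (4) and (5),
$$\Pr[\operatorname{sign}g\ne h]\le\mathbb E[(h-g)P]\le(2t+1)\|h-g\|_{\rm sp}\le(2t+1)(4\varepsilon_0+\gamma).$$
Adding the loss of $h$ gives the claim. ∎

> **Algorithm 1.** Set $\beta=\gamma/3$ and $g=0$. Repeat the following at most $\lceil2/\beta^2\rceil+1$ times, then output $g$.
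> 1. Run Goldreich–Levin on $f-g$ at level $\beta$, obtaining a list $\mathcal L$.
> 2. For each $S\in\mathcal L$, draw a $\beta^2$-estimate $a_S$ of $d_S=\mathbb E[(y-g(x))\chi_S(x)]$.
> 3. Let $K=\{S\in\mathcal L:|a_S|>\theta+2\beta\}$. If $K$ is empty, leave the loop.
> 4. Replace $g$ by $\operatorname{clip}\big(g+\sum_{S\in K}a_S\chi_S\big)$.

**Remark 6.4.** We have not optimized the sample bound, which is $\tilde O(s^2/\gamma^8)$. It is a larger polynomial than the bound of [GSVV25] in the range where their theorem applies.

### 6.2 Proof of Theorem 6.1

The ideal learner is Algorithm 1 with $\mathcal L=\mathbb F_2^n$ in every round. It involves neither $f$ nor $s$. Let $\mathcal G_D$ be the law of its output.

*Security.* Couple the two runs round by round. Given a common $g$, draw $a_S$ for every $S$, and let the real run use those with $S\in\mathcal L$. This is a valid coupling because $\mathcal L$ is independent of these draws.

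Suppose Goldreich–Levin succeeds and $S\notin\mathcal L$. Then
$$|d_S|\le|\hat f(S)-\hat g(S)|+\|f-\bar y\|_{\rm sp}<\beta+\theta,$$
so $|a_S|<\theta+2\beta$. The ideal learner therefore discards $S$ as well, and both runs have the same $K$. The outputs agree unless some call to Goldreich–Levin fails.

*Accuracy.* Consider the ideal run. Every $S\in K$ has $|d_S|>\beta$, and every $S\notin K$ has $|d_S|\le\theta+\gamma$. By (3), an update lowers the square loss by at least
$$\sum_{S\in K}\big(d_S^2-(a_S-d_S)^2\big)\ge\beta^2-\beta^4\ge\beta^2/2.$$
The initial loss is at most 1, so the run ends with an empty $K$. This proves (5).

In the first round $d_S=c_S$, and Parseval's identity gives $|K|\le1/\beta^2$. The loss after this round is at most
$$L^{\rm sq}(\bar y)+\sum_{S\notin K}c_S^2+|K|\beta^4.$$
Later rounds only lower it, which proves (6).

*Complexity.* There are $O(\beta^{-2})$ rounds, each with one call to Goldreich–Levin and $O(\beta^{-2})$ estimates. ∎

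## 7 Mitigation for Functions of Few Parities

### 7.1 Recovering Erased Coefficients

**Theorem 7.1.** *Let $k\ge1$ and $\alpha,\varepsilon_0\in(0,1]$. For the square loss, Algorithm 2 is universally secure. It is*
$$\varepsilon_0\to(1+4\alpha)(k+1)\varepsilon_0$$
*secure for functions of Fourier dimension at most $k$. It runs in time $(2/\alpha)^{O(k)}\mathrm{poly}(n,s,1/\varepsilon_0)$, and its sample complexity is independent of $n$.*

For binary labels, apply the theorem with $4\varepsilon_0$ and $\alpha=1/16$, and take signs. This gives $\varepsilon_0\to5(k+1)\varepsilon_0$ security in the 0-1 loss, in particular for $k$-juntas.

Set
$$\rho=\alpha^2\varepsilon_0/2,\qquad\Delta=\rho/2^{k+2},\qquad\lambda=(1+\alpha)^2\varepsilon_0+2\rho.$$
Note that $\varepsilon_0+3\rho\le\lambda\le(1+4\alpha)\varepsilon_0\le5\varepsilon_0$.

> **Algorithm 2.**
> 1. Use Theorem A.1 to compute weights $v(S)\ge0$ with $\hat f(S)^2-4\Delta\le v(S)\le\hat f(S)^2$ for all $S$.
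> 2. Grow $\lceil(s+2)(90/\alpha^2)^k\rceil$ independent chains of subspaces. A chain starts at $W=\{0\}$. Each step adjoins some $S\notin W$, drawn with probability proportional to $v(S)$. The chain stops at dimension $k$ or when no weight remains. Every subspace visited is a *candidate*.
> 3. Draw a $\Delta$-estimate $a_*$ of $\mathbb Ey^2$. Draw one $\Delta$-estimate $a_S$ of $c_S$ for each $S$ in the union of the candidates.
> 4. Breaking ties by a fixed order, choose the candidate $V$ that minimizes
> $$\operatorname{score}(V)=a_*-\sum_{S\in V}a_S^2+\lambda\dim V.$$
> 5. If this score is at most $\varepsilon_0+k\lambda+\rho$, output $\sum_{S\in V}a_S\chi_S$. Otherwise output $0$.

### 7.2 Proof of Theorem 7.1

The ideal learner takes all subspaces of dimension at most $k$ as candidates. Couple its estimates with those of the real run, and condition on them. Let $V^*$ be its choice. The chains are independent of the estimates.

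Let $\Lambda(V)=L^{\rm sq}(\bar y_V)=\mathbb Ey^2-\sum_{S\in V}c_S^2$. Since $|a_S^2-c_S^2|\le3\Delta$,
$$|\operatorname{score}(V)-\Lambda(V)-\lambda\dim V|\le\rho\qquad\text{whenever }\dim V\le k.\tag{7}$$

*Security.* If $V^*$ fails the test in step 5, then so does every candidate, and both runs output 0. Suppose it passes, so that
$$\Lambda(V^*)\le\varepsilon_0+k\lambda+2\rho.\tag{8}$$
It suffices to show that some chain visits $V^*$. Assume that step 1 succeeds.

First, there is little weight outside $V^*$. By (3), $\|f-\bar y\|_2^2\le\varepsilon_0$. Hence
$$\sum_{S\notin V^*}v(S)\le2\Lambda(V^*)+2\varepsilon_0\le16k\varepsilon_0.$$

Second, let $W\subset V^*$ have codimension $j\ge1$. The minimality of $V^*$ and (7) give
$$\sum_{S\in V^*\setminus W}c_S^2\ge j\lambda-2\rho\ge j(1+\alpha)^2\varepsilon_0.$$
By the triangle inequality in $\ell_2$,
$$\sum_{S\in V^*\setminus W}\hat f(S)^2\ge\big((1+\alpha)\sqrt{j\varepsilon_0}-\sqrt{\varepsilon_0}\big)^2\ge j\alpha^2\varepsilon_0=2j\rho.$$
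Passing from $\hat f^2$ to $v$ loses at most $2^k\cdot4\Delta=\rho$. So $V^*\setminus W$ has weight at least $j\rho$.

A chain at $W$ therefore takes its next step inside $V^*$ with probability at least
$$\frac{j\rho}{j\rho+16k\varepsilon_0}\ge\frac{j\alpha^2}{33k}.$$
Since $k!\ge(k/e)^k$, a chain reaches $V^*$ with probability at least
$$\prod_{j=1}^k\frac{j\alpha^2}{33k}\ge\Big(\frac{\alpha^2}{90}\Big)^k.$$
The probability that all chains miss $V^*$ is at most $2^{-s-2}$.

*Accuracy.* Suppose $h$ has loss at most $\varepsilon_0$, and its frequencies span a subspace $U$ of dimension at most $k$. Then $\Lambda(U)\le\varepsilon_0$. By (7), $U$ passes the test, and hence so does $V^*$. By (8), the canonical output has loss at most
$$\Lambda(V^*)+2^k\Delta^2\le\varepsilon_0+k\lambda+3\rho\le(k+1)\lambda.$$

*Complexity.* Each chain contributes at most $k+1$ candidates and $2^k$ frequencies. ∎

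## 8 Instance-Optimal Mitigation

### 8.1 Visible Subspaces

This section concerns binary labels and the 0-1 loss. Write $\operatorname{err}(\phi)=(1-\|\phi\|_1)/2$. Among classifiers that depend only on the parities in $V$, the best is $\operatorname{sign}\bar y_V$. Its loss is $\operatorname{err}(\bar y_V)$.

**Definition 8.1.** A subspace $V$ is *$\lambda$-visible* if $\frac12\|\bar y_V-\bar y_W\|_1>\lambda$ for every hyperplane $W$ of $V$. The zero subspace is always visible. Let
$$\operatorname{vis}^k_\lambda(D)=\min\{\operatorname{err}(\bar y_V):V\text{ is }\lambda\text{-visible},\ \dim V\le k\}.$$

**Theorem 8.2.** *Let $k\ge1$ and $\varepsilon_0>0$.*

1. *For each $\gamma\in(0,1]$, there is a universally secure mitigator whose canonical output has loss at most $\operatorname{vis}^k_{\varepsilon_0+\gamma}(D)+\gamma$ on every $D$. It runs in time $(2^k/\gamma)^{O(k)}\mathrm{poly}(n,s)$, and its sample complexity is independent of $n$.*
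2. *Fix $q:\mathbb F_2^k\to[-1,1]$ with dyadic rational values and $\operatorname{err}(q)\le\varepsilon_0$. Let $A$ be a uniform $k\times n$ matrix of rank $k$, and let $D_A$ have $\bar y(x)=q(Ax)$. Consider any universally secure mitigator that uses $o(n)$ samples for each fixed $s$. For any choice of admissible oracles, its expected loss is at least*
$$\operatorname{vis}^k_{\varepsilon_0}(D_A)-O(\mu(s))-o(1).$$
*The implied constant depends only on $q$ and $\varepsilon_0$.*

The two bounds match. Indeed, a visible subspace for $D_A$ lies in the row space of $A$. Thus $\operatorname{vis}^k_\lambda(D_A)$ is determined by finitely many strict inequalities involving only $q$ and $\lambda$. It follows that $\operatorname{vis}^k_{\varepsilon_0+\gamma}(D_A)=\operatorname{vis}^k_{\varepsilon_0}(D_A)$ for small $\gamma$, uniformly in $n$ and $A$.

### 8.2 Proof of the Upper Bound

Let $\Delta=\gamma/2^{k+1}$. The ideal learner draws a $\Delta$-estimate $a_S$ of every $c_S$, and sets $\tilde y_V=\sum_{S\in V}a_S\chi_S$. It *certifies* a subspace $V$ of dimension at most $k$ if $\|\tilde y_V-\tilde y_W\|_1>2\varepsilon_0+\gamma$ for all hyperplanes $W$ of $V$. It outputs $\operatorname{sign}\tilde y_V$ for the certified $V$ that maximizes $\|\tilde y_V\|_1$, with fixed tie-breaking.

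Each sum of at most $2^k$ estimated terms is pointwise within $\gamma/2$ of its true value. Hence every $(\varepsilon_0+\gamma)$-visible $U$ of dimension at most $k$ is certified. For each such $U$, the output has loss at most
$$\tfrac12\big(1-\|\tilde y_V\|_1+\gamma/2\big)\le\operatorname{err}(\bar y_U)+\gamma/2.$$

Now let $V$ be certified, and let $W$ be a hyperplane of $V$. By (2) and (4),
$$\|f_V-f_W\|_1\ge\|\bar y_V-\bar y_W\|_1-2\varepsilon_0>\gamma/2.$$
So some $S\in V\setminus W$ has $|\hat f(S)|>\Delta$. As this holds for every $W$, such frequencies span $V$.

The mitigator runs Goldreich–Levin on $f$ at level $\Delta$. It then runs the ideal learner on the spans of at most $k$ list entries. These include every certified subspace, so the coupled outputs agree. ∎

### 8.3 Proof of the Lower Bound

We connect $D_A$ to other populations by a chain of steps that the mitigator cannot notice. Write $\approx$ for equality up to $O(\mu(s))+o(1)$.

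Fix a constant $w\ge k$. Let $B$ be a uniform $w\times n$ matrix, and let $A$ be its first $k$ rows. The matrix $B$ has full rank with probability $1-o(1)$. For $F:\mathbb F_2^w\to[-1,1]$, let $D_{F,B}$ have $\bar y(x)=F(Bx)$. Fix $T\in\mathbb F_2^k$, pad it with zeros, and define
$$\Phi(F)=\mathbb E\,\hat g(B^\top T),$$
where $B$ is random and $g$ is drawn from the canonical distribution of $D_{F,B}$.

**Claim 8.3.** *Let $W\subseteq\mathbb F_2^w$ be a subspace with $\operatorname{err}(F_W)\le\varepsilon_0$. If $T\in W$, then $\Phi(F)\approx\Phi(F_W)$. If $T\notin W$, then $\Phi(F)\approx0$.*

*Proof.* For full-rank $B$, the oracle $f(x)=\operatorname{sign}F_W(Bx)$ has loss $\operatorname{err}(F_W)$ on both populations. We may therefore compute both values of $\Phi$ from runs with this oracle.

Extend a basis of $W$ to a basis of $\mathbb F_2^w$. The corresponding combinations of rows of $B$ form independent uniform matrices: $B_1$ for the basis of $W$, and $B_2$ for the rest. The oracle depends only on $B_1$.

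The $m=o(n)$ sample points are linearly independent with probability at least $1-2^{m-n}$. Condition on such points and on $B_1$. The vectors $B_2x_i$ are then independent and uniform. In both experiments, the labels are thus independent with means $F_W(Bx_i)$. If $T\in W$, then $B_1$ determines $B^\top T$, and the first assertion follows.

If $T\notin W$, condition also on the vectors $B_2x_i$, the labels and the mitigator's coins. This fixes $g$, while $B^\top T$ is uniform on an affine subspace of size $2^{n-m}$. By Parseval's identity, $\mathbb E|\hat g(B^\top T)|\le2^{-(n-m)/2}$. ∎

Start with $V_0=\mathbb F_2^k$, and write $q_i=q_{V_i}$. While $V_i$ is not $\varepsilon_0$-visible for $q$, choose a hyperplane $V_{i+1}=\{S\in V_i:S\cdot a_i=0\}$ with
$$\tfrac12\|q_i-q_{i+1}\|_1\le\varepsilon_0.$$
The process ends at a visible subspace $V_d$. Let $T\notin V_d$, say $T\in V_j\setminus V_{j+1}$. Then $T\cdot a_i=0$ for $i<j$, and $T\cdot a_j=1$. We show that $\Phi(q)\approx0$.

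Choose $r$ with $2^{-r}\le\varepsilon_0$. Let the coordinates of $\mathbb F_2^w$ consist of $b\in\mathbb F_2^k$, an address $z\in\mathbb F_2^r$, and, for each possible address $\zeta$, a bit $e_\zeta$ and a block of bits $u_\zeta$. A block encodes a uniform midpoint of a partition of $[-1,1]$ into equal dyadic intervals. Make the partition fine enough that all values of all $q_i$ are endpoints. For any endpoints $p$ and $p'$,
$$\mathbb E_u\operatorname{sign}(p-u)=p,\qquad\Pr_u[\operatorname{sign}(p-u)\ne\operatorname{sign}(p'-u)]=|p-p'|/2.$$
Define
$$P_i=\operatorname{sign}(q_i(b)-u_z),\qquad P_i'=\operatorname{sign}(q_i(b+e_za_i)-u_z).$$

Averaging $F$ over a group of shifts gives $F_W$, where $W$ is the orthogonal complement of that group. We apply Claim 8.3 to three kinds of averages.

1. Averaging $P_0$ over all coordinates except $b$ gives $q$. Hence $\Phi(q)\approx\Phi(P_0)$.

2. Average over the shift $b\mapsto b+a_i$ and over all the bits $e_\zeta$. Both $P_i$ and $P_i'$ become
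$$\tfrac12\big(\operatorname{sign}(q_i(b)-u_z)+\operatorname{sign}(q_i(b+a_i)-u_z)\big).$$
By (2), this function has $\operatorname{err}$ equal to $\frac14\mathbb E|q_i(b)-q_i(b+a_i)|=\frac12\|q_i-q_{i+1}\|_1\le\varepsilon_0$. Hence $\Phi(P_i)\approx\Phi(P_i')$ for $i<j$, and $\Phi(P_j)\approx0$.

3. Change $P_i'$ into $P_{i+1}$ one address $\zeta$ at a time. Average two consecutive hybrids over $(e_\zeta,u_\zeta)$. Where $z=\zeta$, both become $q_{i+1}(b)$. Elsewhere they remain equal and $\pm1$-valued. Their common average has $\operatorname{err}$ at most $2^{-r}$. Hence $\Phi(P_i')\approx\Phi(P_{i+1})$.

There are boundedly many steps, so $\Phi(q)\approx\Phi(P_j)\approx0$.

Finally, the loss of $g$ on $D_A$ is
$$\tfrac12-\tfrac12\sum_T\hat q(T)\,\hat g(A^\top T).$$
The terms with $T\notin V_d$ have expectation $\approx0$. The remaining terms sum to $\mathbb E_x[g(x)q_d(Ax)]\le\|q_d\|_1$. Up to $O(\mu(s))+o(1)$, the expected loss is therefore at least $\operatorname{err}(q_d)\ge\operatorname{vis}^k_{\varepsilon_0}(D_A)$. ∎

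## 9 Canonical Mean Estimation

It remains to construct the estimator used in Sections 6–8.

**Theorem 9.1.** *For $p\in[-2,2]$ and $\Delta\in(0,1]$, there is a law $R_\Delta(p)$ on $[p-\Delta,p+\Delta]$ with the following property. Given an integer $\kappa\ge1$ and $O(\kappa^2/\Delta^2)$ samples from any distribution on $[-2,2]$ with unknown mean $p$, one can sample $R_\Delta(p)$ to within total variation distance $2^{-\kappa}$ in time $\mathrm{poly}(\kappa/\Delta)$.*

*Proof.* First, we convert samples into exact Gaussians. Randomly round each sample to a $\pm1$ coin of mean $\nu=p/2$. In one *trial*, draw $Z$ with density proportional to $e^{-z^2/2+|z|}$. Toss a $\mathrm{Poisson}(2|Z|)$ number of coins, and accept $Z$ if they all equal $\operatorname{sign}Z$.

Given $Z=z$, the acceptance probability is $e^{\nu z-|z|}$. An accepted value therefore has law exactly $\mathcal N(\nu,1)$. A trial accepts with probability at least $1/(2\sqrt e)$, and its number of tosses has a finite exponential moment that does not depend on $\nu$. By Chernoff bounds, $O(m+\kappa)$ trials and samples yield $m$ Gaussians, except with probability $2^{-\kappa-2}$.

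Second, we define the law. Let $G_1,G_2,\dots$ be independent, where $G_i$ is a standard Gaussian conditioned on $|G_i|\le2^i$. Then $\xi=\sum_i4^{-i}G_i$ satisfies $|\xi|\le1$. Let $R_\Delta(p)$ be the law of $p+\Delta\xi/2$, rounded to the nearest multiple of $\Delta$.

Third, we let the sampling error play the role of one term of the series. Let $j$ be the least integer with $4^j\ge2\kappa+6$. Removing the conditioning on $G_j$ changes the law by at most $2e^{-4^j/2}\le2^{-\kappa-2}$. After this change, $p+\Delta4^{-j}G_j/2$ has law $\mathcal N(p,\sigma^2)$, where $\sigma=\Delta4^{-j}/2$.

To sample this Gaussian, take twice the average of $m=\lceil4/\sigma^2\rceil=O(\kappa^2/\Delta^2)$ accepted values, and add an independent $\mathcal N(0,\sigma^2-4/m)$. Then add the other terms with $i\le\kappa+4$, which do not involve $p$, and round.

The omitted terms change $\xi/2$ by at most $2^{-\kappa-5}$. The summand $G_1/8$ has density at most 4 on an interval of length $1/2$. So the omission changes the rounded value with probability at most $2^{-\kappa-2}$. The three errors sum to less than $2^{-\kappa}$. ∎

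## 10 Future Directions

The only remaining assumption on the population is its uniform marginal. It would be useful to find an analogue of Theorem 7.1 for functions of a few linear forms under the Gaussian measure, a class that includes narrow neural networks.

The lower bound in Theorem 8.2 concerns samples and constant $k$. We leave open its computational counterpart, and the characterization when the Fourier dimension grows with $n$.

## Appendix A: The Goldreich–Levin Theorem

**Theorem A.1 ([GL89, KM93]).** *Given oracle access to $\phi:\mathbb F_2^n\to[-2,2]$, a level $\beta\in(0,1]$ and $\delta>0$, one can compute in time $\mathrm{poly}(n,1/\beta,\log(1/\delta))$ a list of $O(1/\beta^2)$ frequencies $S$, together with numbers $b_S$. With probability at least $1-\delta$, the list contains every $S$ with $|\hat\phi(S)|\ge\beta$, and $|b_S-\hat\phi(S)|\le\beta$ for every listed $S$.*

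For step 1 of Algorithm 2, apply this to $f$ at level $\Delta$. Set $v(S)=\max(|b_S|-\Delta,0)^2$ on the list and $v(S)=0$ elsewhere. Since $|\hat f(S)|\le1$, these weights satisfy $\hat f(S)^2-4\Delta\le v(S)\le\hat f(S)^2$.
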